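# A Helly-Type Criterion for Finite Convergence of Subgradient Projections with Expanding Controls

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine when the modified cyclic subgradient projections (MCSP) algorithm reaches a solution in finitely many steps for all systems of $m$ convex inequalities in $R^n$ that have a Slater point. Let $n,m\ge 2$, and fix a control, positive perturbations $\varepsilon_t$ decreasing to zero, and relaxation parameters in a compact subset of $(0,2)$. The algorithm has this property if and only if, for each set $J$ of $\min\{n,m\}$ indices, $\varepsilon_t$ is not bounded by a geometrically decaying function of the number of passes through $J$ completed by time $t$. For $m>n$, the windows that contain all indices may therefore grow arbitrarily fast, and a control can succeed on all such problems in $R^n$ yet fail in $R^{n+1}$. For a problem with Slater condition number $\kappa$, it suffices to test sets of at most $4\kappa^2$ indices. This order is optimal, and the test yields an explicit bound on the termination index.

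**Keywords.** Convex feasibility problem, modified subgradient projections, finite convergence, expanding controls, Slater condition, Helly-type theorem.

## 1 Introduction

Given convex functions $g_i:R^n\to R$, indexed by $i\in\mathcal M:=\{1,2,\dots,m\}$, the *convex feasibility problem* (CFP) asks for a point of

$$Q:=\{x\in R^n\mid g_i(x)\le 0\text{ for all } i\in\mathcal M\}. \tag{1}$$

Accounts of this problem, its applications and the projection methods that solve it appear in Bauschke and Borwein [2] and Combettes [9]. A sequential method handles one inequality per iteration, in an order prescribed by a *control* $\{i(t)\}_{t=0}^\infty$.

Our subject is the *modified cyclic subgradient projections* (MCSP) method of De Pierro and Iusem [10]. It lengthens the subgradient projections of Eremin [11] and Censor and Lent [7] by means of perturbations $\varepsilon_t\downarrow0$. By [10], it is finitely convergent if there is a Slater point, $\sum_t\varepsilon_t=\infty$, and the control is almost cyclic. Censor, Chen and Pajoohesh [6], motivated by the efficient controls of Chen and Herman [8], considered *expanding* controls, for which the time needed to visit all indices is unbounded. Their finite convergence result [6, Theorem 20] requires an additional hypothesis, [6, Condition 19], which involves the iterates and unknown constants of the problem. They asked whether it can be removed or weakened.

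The closest subsequent work is by Kolobov, Reich and Zalas. In [13] they showed by an example that the hypothesis cannot simply be deleted. They also obtained finite convergence under all repetitive controls for a different algorithm, in which, following Polyak [16], the perturbation is updated only when the iterate moves. In [12] they showed that, when windows have bounded lengths, it is enough for the perturbations to decay more slowly than every geometric sequence. Both papers treat general cutter operators in Hilbert space. Other finitely convergent methods appear in [3, 4, 5]. These works do not identify the controls under which the MCSP method itself is finitely convergent.

Here we identify them. For $J\subseteq\mathcal M$, let $N_J(t)$ be the number of successive passes through $J$ that the control completes before time $t$. For $n,m\ge2$, with the control and the parameters fixed in advance, we prove (Theorem 19) that the method reaches $Q$ on every CFP with a Slater point if and only if

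$$\sup_{t\ge0}\ \varepsilon_t\,q^{-N_J(t)}=\infty\quad\text{for all } q\in(0,1)\text{ and all } J\subseteq\mathcal M\text{ with } |J|=\min\{n,m\}. \tag{2}$$

This criterion involves neither the functions nor the iterates, and it allows summable perturbations. When it fails, the method already fails on a system of linear inequalities.

As in Helly's theorem, only subfamilies whose size is set by the dimension matter. The hypotheses of [6, 10, 12] are stated through windows that contain all of $\mathcal M$, but for $m>n$ such windows may grow arbitrarily fast without harming finite convergence. There is also a dimension-free version (Theorem 16): for a problem with Slater condition number $\kappa$, sets of at most $4\kappa^2$ indices suffice, and the termination index is bounded explicitly. This version contains [6, Theorem 20], and the order $\kappa^2$ cannot be improved.

From [10] we take the plan of contradicting the slow decay of $\varepsilon_t$ by a geometric decay of the steps. Our two additions are a decay rate that does not depend on window lengths, and a way of finding a small subfamily of constraints that forces this decay by itself. Section 2 describes controls, Section 3 proves sufficiency, and Section 4 proves necessity. In Section 5 we determine, for $n,m\ge 2$, exactly when [6, Condition 19] can be omitted.

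## 2 Control sequences and their windows

Throughout, $[a,b)$ denotes the set of integers $t$ with $a\le t<b$, and $|J|$ is the cardinality of $J$. A control is any sequence $\{i(t)\}_{t=0}^\infty$ in $\mathcal M$.

**Definition 1** *Let $\emptyset\ne J\subseteq\mathcal M$. A finite interval $[a,b)$ is a **$J$-window** if $J\subseteq\{i(t)\mid t\in[a,b)\}$. An $\mathcal M$-window is called a **full window**. We write $N_J(a,b)$ for the largest number of pairwise disjoint $J$-windows contained in $[a,b)$, and put $N_J(t):=N_J(0,t)$.*

At most $a$ members of a disjoint family of windows meet $[0,a)$, and a window for a set is a window for each of its subsets. Hence

$$N_J(a,b)\ge N_J(b)-a,\qquad N_J(t)\ge N_{J'}(t)\ \text{ if } J\subseteq J'. \tag{3}$$

We return to the following three controls in Section 5.

**Example 2** ***Subexponential windows.*** Suppose that the control consists of consecutive full windows of lengths $C_0,C_1,\dots$, with $\log C_k=o(k)$. For $t$ in the $k$-th window we have $N_{\mathcal M}(t)\ge k$ and $\log t=o(k)$. Thus $N_J(t)/\log t\to\infty$ for every $J$. Almost cyclic controls and polynomially growing windows are special cases.

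**Example 3** ***A quasi-cyclic control with a rare index.*** Let $m\ge2$. For $k\ge1$, let the $k$-th window read $1,\dots,1,2,3,\dots,m$, with length $C_k=mk$ for odd $k$ and $C_k=m2^k$ for even $k$. Since $\sum_k1/C_k=\infty$, this control is quasi-cyclic in the sense of Tseng and Bertsekas [17]. The index $m$ appears once per window, so $N_J(t)=O(\log t)$ whenever $m\in J$.

**Example 4** ***A $p$-subfamily control.*** Let $1\le p<m$, let $J_0,J_1,\dots$ run periodically through all $p$-element subsets of $\mathcal M$, and choose positive integers $\ell_k$ with $\ell_{k+1}\ge2\ell_k$. In its $k$-th phase, the control makes $\ell_k$ cycles through $J_k$. This phase ends at a time $t_k$ with $2^k\le t_k\le2p\ell_k$. If $|J|>p$, no $J$-window lies within a single phase. Therefore

$$\limsup_{t\to\infty}\frac{N_J(t)}t>0\ \text{ if } |J|\le p,\qquad N_J(t)=O(\log t)\ \text{ if } |J|>p. \tag{4}$$

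By letting $\ell_k$ grow rapidly, we can make $N_{\mathcal M}(t)$ tend to infinity as slowly as we wish.

## 3 Finite convergence of the MCSP method under a condition on subfamilies

We study the iteration of [6, 10], without assuming that $\sum_t\varepsilon_t=\infty$.

**Algorithm 5** ***The MCSP method.***

**Initialization**: Choose $x^0\in R^n$ and a nonincreasing sequence of positive numbers $\varepsilon_t\to0$.

**Iterative Step**: If $g_{i(t)}(x^t)\le0$, put $\mu_t:=0$ and $x^{t+1}:=x^t$. Otherwise call $t$ a *correction*, choose $s^t\in\partial g_{i(t)}(x^t)$, and put

$$x^{t+1}:=x^t-\mu_ts^t,\qquad \mu_t:=\alpha_t\frac{g_{i(t)}(x^t)+\varepsilon_t}{\|s^t\|^2}. \tag{5}$$

**Relaxation Parameters**: $\beta_1\le\alpha_t\le2-\beta_2$ for all $t$, with fixed $\beta_1,\beta_2\in(0,1]$.

**Control Sequence**: $\{i(t)\}_{t=0}^\infty$ is any sequence in $\mathcal M$.

If $Q\ne\emptyset$, then $s^t\ne0$ at every correction. An iterate in $Q$ is never changed, so the sequence converges finitely to a point of $Q$ exactly when some iterate lies in $Q$. If $x^a\notin Q$, then every full window $[a,b)$ contains a correction.

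**Condition 6** ***Slater condition.*** *There are $z\in R^n$ and $\sigma>0$ such that $g_i(z)\le-\sigma$ for all $i\in\mathcal M$.*

The next condition has two parameters, an integer $1\le d\le m$ and a number $q\in(0,1)$.

**Condition 7** ***Window condition $W(d,q)$.*** *For every $J\subseteq\mathcal M$ with $|J|=d$,*

$$\sup_{t\ge0}\ \varepsilon_t\,q^{-N_J(t)}=\infty .$$

By (3), $W(d,q)$ implies $W(d',q)$ for $d'\le d$. It also forces every index to appear infinitely often.

**Remark 8** For the rest of this section we assume Condition 6 and fix a sequence generated by Algorithm 5. Choose $T$ with $\varepsilon_T\le\sigma/2$, and $D>0$ with $\|x^T-z\|\le D$. Let $L$ bound the norms of all subgradients of all the $g_i$ on the closed ball $B$ with center $z$ and radius $D$. Such a bound exists because the functions are convex and finite on $R^n$. Increasing $L$ if necessary, we assume $LD\ge\sigma$. Put

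$$\kappa:=\frac{LD}\sigma\ge1,\qquad \theta:=\frac{\beta_1}{16\kappa^2},\qquad K:=\lfloor4\kappa^2\rfloor,\qquad d_\kappa:=\min\{n,m,K\}. \tag{6}$$

We call $\kappa$ a *Slater condition number*. We also write $G_J(x):=\max_{j\in J}g_j(x)$.

We begin with a Fejér inequality with a linear gain. Estimates of this kind are known; see [13, Lemma 3.2].

**Lemma 9** *Let $a\ge T$ and $\eta\ge0$, and suppose that $G_{\mathcal M}(w)\le-\varepsilon_a-\eta$. Then*

$$\|x^{t+1}-w\|^2\le\|x^t-w\|^2-2\eta\mu_t\qquad\text{for all } t\ge a. \tag{7}$$

*In particular, $x^t\in B$ for all $t\ge T$, and $\sum_{t\ge T}\mu_t\le D^2/\sigma$.*

**Proof.** Only corrections need attention. Put $\xi:=g_{i(t)}(x^t)+\varepsilon_t$. The subgradient inequality and $\varepsilon_t\le\varepsilon_a$ give $\langle s^t,x^t-w\rangle\ge\xi+\eta$, while $\mu_t\|s^t\|^2\le2\xi$. Hence

$$\|x^{t+1}-w\|^2\le\|x^t-w\|^2-2\mu_t(\xi+\eta)+2\mu_t\xi,$$

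which is (7). For the last assertion take $a=T$, $w=z$ and $\eta=\sigma/2$. ■

We measure progress by the total size of the steps that remain. For $t\ge T$, define

$$u_t:=L^2\mu_t,\qquad S_t:=\sum_{r\ge t}u_r.$$

The sequence $S_t$ is nonincreasing. By Lemma 9 and (5),

$$S_T\le\kappa^2\sigma,\qquad L\|x^a-x^b\|\le S_a-S_b\quad(T\le a\le b), \tag{8}$$

and at every correction $t\ge T$,

$$u_t\ge\beta_1\big(g_{i(t)}(x^t)+\varepsilon_t\big)\ge\beta_1\varepsilon_t. \tag{9}$$

**Lemma 10** *If $[a,b)$ is a $J$-window and $a\ge T$, then $S_a-S_b\ge\beta_1G_J(x^a)$.*

**Proof.** Let $j\in J$, and choose $r\in[a,b)$ with $i(r)=j$. Whether or not $r$ is a correction, $g_j(x^r)\le u_r/\beta_1$. By (8) and $\beta_1\le1$,

$$g_j(x^a)\le g_j(x^r)+L\|x^a-x^r\|\le \frac{u_r}{\beta_1}+S_a-S_r\le\frac{S_a-S_b}{\beta_1}.\qquad ■$$

The contraction factor in [6, Corollary 18] tends to one as the window grows. The next lemma gives a factor that is the same for all full windows. As in [10, Lemma 3], we use a point on the segment that joins the iterate to the Slater point.

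**Lemma 11** *If $[a,b)$ is a full window and $a\ge T$, then $S_b\le e^{-4\theta}S_a$.*

**Proof.** If $x^a\in Q$, then $S_a=0$. Otherwise let $c$ be the first correction in $[a,b)$, so that $x^c=x^a$ and $S_c=S_a$. Put $\eta:=G_{\mathcal M}(x^a)+\varepsilon_c>0$. Lemma 10 and (9) give

$$\beta_1\eta\le2(S_a-S_b). \tag{10}$$

We claim that $S_a\le2\kappa^2\eta$. If $\eta\ge\sigma/2$, this follows from (8). If $\eta<\sigma/2$, let $\lambda:=2\eta/\sigma$ and $w:=(1-\lambda)x^a+\lambda z$. Since $G_{\mathcal M}(x^a)>0$, convexity yields

$$G_{\mathcal M}(w)\le G_{\mathcal M}(x^a)-2\eta=-\varepsilon_c-\eta.$$

Summing (7) from time $c$ onward, we obtain

$$\frac{2\eta S_a}{L^2}\le\|x^a-w\|^2\le\frac{4\eta^2D^2}{\sigma^2},$$

which proves the claim. With (10), it gives $S_a-S_b\ge\beta_1S_a/(4\kappa^2)=4\theta S_a$. Finally, $1-4\theta\le e^{-4\theta}$. ■

**Corollary 12** *If $b\ge T$ and*

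$$N_{\mathcal M}(T,b)>1+\frac{4\kappa^2}{\beta_1}\log\frac{\kappa^2\sigma}{\beta_1\varepsilon_b},$$

*then $x^b\in Q$.*

**Proof.** The logarithm is positive, so $N:=N_{\mathcal M}(T,b)\ge2$. If $x^b\notin Q$, the last of $N$ disjoint full windows in $[T,b)$ contains a correction $c$. By (8), (9) and Lemma 11, $\beta_1\varepsilon_b\le S_c\le\kappa^2\sigma e^{-4\theta(N-1)}$, contrary to the hypothesis. ■

To replace full windows by $J$-windows, we need a small set $J$ on which the violation stays comparable to $S_t$ for a long time. We find it by running the perceptron algorithm on the subgradients, backward in time. The bound on the number of updates is Novikoff's argument [15]. Its use to obtain sparse separating vectors appears in Moran, Nachum, Panasoff and Yehudayoff [14], and related dimension-free theorems of convexity appear in [1]. We reverse time so that the selected subgradients come from later iterates, where little movement remains.

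**Lemma 13** *Let $T\le a_0<a_1<\dots<a_{K+1}$. Suppose that $S_{a_0}\le\sigma/4$ and that each interval $[a_k,a_{k+1})$ contains a correction. Then, for one of these intervals $[a,b)$, there is a set $J\subseteq\mathcal M$ with $|J|=d_\kappa$ such that*

$$G_J(x^t)\ge\frac{S_t-S_b}{8\kappa^2}-S_b\qquad\text{for all } t\in[a,b). \tag{11}$$

**Proof.** Start with $w=0$ and scan the corrections $r\in[a_0,a_{K+1})$ in decreasing order. Whenever $\langle w,s^r\rangle<L^2/2$, *mark* $r$ and replace $w$ by $w+s^r$. Each marking increases $\|w\|^2$ by at most $2L^2$. On the other hand, by the subgradient inequality and (8), every scanned correction satisfies

$$\langle s^r,x^{a_0}-z\rangle\ge\langle s^r,x^r-z\rangle-L\|x^r-x^{a_0}\|\ge\sigma-S_{a_0}\ge\tfrac34\sigma.$$

After $p$ markings we therefore have

$$\tfrac34p\sigma\le\langle w,x^{a_0}-z\rangle\le\sqrt{2p}\,LD.$$

Thus $p\le32\kappa^2/9$, and there are at most $K$ marked times in all.

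One of the $K+1$ intervals, say $[a,b)$, contains no marked time. Let $r_1,\dots,r_p$ be the marked times that are at least $b$, and now let $w:=s^{r_1}+\dots+s^{r_p}$. This is the vector in use while $[a,b)$ is scanned, so

$$\langle w,s^r\rangle\ge L^2/2\qquad\text{for every correction } r\in[a,b). \tag{12}$$

Such a correction exists, whence $w\ne0$ and $1\le p\le K$.

The point $w/p$ belongs to the polytope $\Pi:=\operatorname{conv}\{s^{r_1},\dots,s^{r_p}\}$. Let $\lambda\ge1$ be the largest number for which $v:=\lambda w/p$ belongs to $\Pi$. Then $v$ is a boundary point of $\Pi$ in $R^n$, and so it lies in a supporting hyperplane of $\Pi$. Carathéodory's theorem, applied in this hyperplane, gives a convex combination

$$v=\sum_{j=1}^p\omega_js^{r_j}$$

with at most $n$ nonzero weights. The set $\{i(r_j)\mid\omega_j>0\}$ has at most $\min\{n,m,K\}=d_\kappa$ elements. Enlarge it to a set $J$ with exactly $d_\kappa$ elements.

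Let $t\in[a,b)$. Since $g_{i(r_j)}(x^{r_j})>0$, the subgradient inequality and (8) give

$$\begin{aligned}
G_J(x^t)&\ge\sum_j\omega_j\,g_{i(r_j)}(x^t)\ge\sum_j\omega_j\langle s^{r_j},x^t-x^{r_j}\rangle\\
&=\langle v,x^t-x^b\rangle+\sum_j\omega_j\langle s^{r_j},x^b-x^{r_j}\rangle\ge\langle v,x^t-x^b\rangle-S_b.
\end{aligned}$$

The vector $x^t-x^b$ is the sum of $\mu_rs^r$ over the corrections $r\in[t,b)$. By (12), each of them satisfies $\langle v,s^r\rangle\ge L^2/(2p)\ge L^2/(8\kappa^2)$. Hence $\langle v,x^t-x^b\rangle\ge(S_t-S_b)/(8\kappa^2)$, and (11) follows. ■

The set $J$ is not known in advance, so the control must serve every candidate. It may serve different candidates at different times.

**Definition 14** *An interval $[a,b)$ with $a\ge T$ is **$J$-saturated** if*

$$N_J(a,b)>1+\frac1\theta\log\frac{\kappa^2\sigma}{\beta_1\varepsilon_b}. \tag{13}$$

*Put $P:=\lceil(4\theta)^{-1}\log(18\kappa^2)\rceil$. An interval $[a,b)$ with $a\ge T$ is a **stage** if there is $c\in[a,b)$ such that $N_{\mathcal M}(c,b)\ge P$ and, for every $J\subseteq\mathcal M$ with $|J|=d_\kappa$, the interval $[a,c)$ contains a $J$-saturated interval.*

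**Lemma 15** *If $[a,b)$ is $J$-saturated and $S_b>0$, then $G_J(x^t)<S_t/(16\kappa^2)$ for some $t\in[a,b)$.*

**Proof.** Suppose not. By Lemma 10, every $J$-window $[a',b')\subseteq[a,b)$ satisfies $S_{a'}-S_{b'}\ge\theta S_{a'}>0$. Each such window therefore contains a correction and has $S_{b'}\le e^{-\theta}S_{a'}$.

Take $N:=N_J(a,b)\ge2$ disjoint $J$-windows in $[a,b)$, and a correction $c$ in the last of them. By (8) and (9),

$$\beta_1\varepsilon_b\le\beta_1\varepsilon_c\le S_c\le\kappa^2\sigma e^{-\theta(N-1)},$$

which contradicts (13). ■

We can now prove the finite convergence theorem.

**Theorem 16** *Assume Condition 6. Let $\{x^t\}_{t=0}^\infty$ be generated by Algorithm 5, with constants as in Remark 8.*

*(i) If $T\le a_0<a_1<\dots<a_{K+1}$, if $N_{\mathcal M}(T,a_0)\ge P$, and if each $[a_k,a_{k+1})$ is a stage, then $x^{a_{K+1}}\in Q$.*

*(ii) If $W(d_\kappa,e^{-\theta})$ holds, then such indices exist, and the sequence converges finitely to a point of $Q$.*

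**Proof.** (i) Suppose that $x^{a_{K+1}}\notin Q$. Then no earlier iterate is in $Q$, so every full window in $[T,a_{K+1})$ contains a correction. By Lemma 11, $P$ disjoint full windows divide $S_t$ by at least $18\kappa^2$. In particular, (8) gives $S_{a_0}\le\sigma/18$.

Lemma 13 now supplies a stage $[a,b)$ and a set $J$ satisfying (11). Let $c$ be as in Definition 14. Then $S_c>0$, and for all $t\in[a,c)$,

$$S_b\le\frac{S_c}{18\kappa^2}\le\frac{S_t}{18\kappa^2}.$$

Since $\kappa\ge1$, it follows from (11) that

$$G_J(x^t)\ge\frac{S_t}{8\kappa^2}-\frac98S_b\ge\frac{S_t}{16\kappa^2}\qquad\text{for all } t\in[a,c).$$

This contradicts Lemma 15, applied to a $J$-saturated interval contained in $[a,c)$.

(ii) Fix $a\ge T$ and $J$ with $|J|=d_\kappa$. By (3),

$$\varepsilon_be^{\theta N_J(a,b)}\ge e^{-\theta a}\,\varepsilon_be^{\theta N_J(b)},$$

and the right-hand side is unbounded in $b$. Hence some interval $[a,b_J)$ is $J$-saturated. Let $c$ be the largest of the finitely many numbers $b_J$. Every index appears infinitely often, so $N_{\mathcal M}(c,b)\ge P$ for large $b$. Thus a stage begins at every $a\ge T$. Choose $a_0$ with $N_{\mathcal M}(T,a_0)\ge P$, and then $K+1$ consecutive stages. ■

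The bound $a_{K+1}$ is computed from the control, the perturbations and the numbers $n,m,\beta_1,\sigma,\kappa,T$. If $\varepsilon_0\le\sigma/2$, we may take $T=0$, and the bound involves no iterate other than $x^0$.

We close this section with a comparison to [6, Theorem 20]. There the control consists of full windows $[\tau_k,\tau_{k+1})$ of lengths $C_k$. From an index $T_0$ onward, the iterates stay in the ball of radius $D=\|x^{T_0}-z\|$ about a Slater point $z$. We use this ball in Remark 8, with $\sigma=-G_{\mathcal M}(z)$ and a sufficiently large $T\ge T_0$. The constants called $R$ and $MR$ in [6] are then our $L$ and $\kappa$. (If $MR<1$, the ball lies in $Q$ and there is nothing to prove.) In this notation, [6, Condition 19] reads

$$\liminf_{r\to\infty}\Bigg(\Big(\frac{\varepsilon_{t_r}}{A}\Big)^{4/r}+\frac{2\gamma}r\sum_{\substack{0\le\ell\le r-2\\ \ell\text{ even}}}\frac1{C_{T_0+\ell}}\Bigg)>1, \tag{14}$$

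where $t_r:=\tau_{T_0+r+1}$, $\gamma:=\beta_2\beta_1^2/(8\kappa^2)$, and $A>0$ is a constant that depends on $x^{T_0}$.

**Lemma 17** *Inequality (14) implies $W(d_\kappa,e^{-\theta})$. Moreover, (14) cannot hold if $C_k\to\infty$.*

**Proof.** For even $r$, the second summand in (14) is at most $\gamma$. Since $\gamma\le2\theta\le1/8$, we have $1-\gamma\ge e^{-3\theta}$. So, for large even $r$,

$$\varepsilon_{t_r}\ge A(1-\gamma)^{r/4}\ge Ae^{-3\theta r/4}.$$

As $N_J(t_r)\ge r$ for every $J$, we get $\varepsilon_{t_r}e^{\theta N_J(t_r)}\ge Ae^{\theta r/4}$, which is unbounded.

If $C_k\to\infty$, the second summand in (14) tends to zero. The first is eventually at most one, because $\varepsilon_t\to0$. ■

## 4 Necessity of the window condition

When the window condition fails, we construct a narrow simplicial cone that the iterates never enter. Within a single $J$-window, however long, they can cover only a small fraction of their height above its apex.

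**Lemma 18** *Let $2\le d\le\min\{n,m\}$ and $q\in(0,1)$. Fix a control, perturbations and relaxation parameters as in Algorithm 5, and suppose that $W(d,q)$ fails. Then there are affine functions $g_1,\dots,g_m$ on $R^n$ satisfying Condition 6, and a starting point, for which no iterate belongs to $Q$.*

**Proof.** There are $J\subseteq\mathcal M$ with $|J|=d$ and $C>0$ such that

$$\varepsilon_t\le Cq^{N_J(t)}\qquad\text{for all } t. \tag{15}$$

Additional coordinates can be left unused, so we assume $n=d$ and write $x=(y,h)\in R^{d-1}\times R$. Let $e_j$, $j\in J$, be unit vectors in $R^{d-1}$ that form a regular simplex centered at the origin. Its inradius is $1/(d-1)$, so

$$\sum_{j\in J}e_j=0,\qquad\langle e_j,e_\ell\rangle=-\frac1{d-1}\quad(j\ne\ell),\qquad\max_{j\in J}\langle e_j,y\rangle\ge\frac{\|y\|}d. \tag{16}$$

Put

$$\beta:=\min\{\beta_1,\beta_2\},\qquad c:=\frac{\beta^3}{8d^2},\qquad\delta:=\min\Big\{\frac c{48d},\frac{1-q}{8d}\Big\}.$$

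Define $g_j(y,h):=\langle e_j,y\rangle+\delta h$ for $j\in J$, and $g_j\equiv-1$ for $j\notin J$. The point $(0,-1)$ is a Slater point. Since $\sum_{j\in J}g_j(y,h)=d\delta h$, no point with $h>0$ is feasible.

Start at $x^0:=(0,C/\delta)$ and write $x^t=(y^t,h_t)$. A correction with index $j$ has the form

$$y^{t+1}=y^t-\mu_te_j,\qquad h_{t+1}=h_t-\delta\mu_t,\qquad\mu_t=\alpha_t'\big(\langle e_j,y^t\rangle+\delta h_t+\varepsilon_t\big), \tag{17}$$

where $\alpha'_t:=\alpha_t/(1+\delta^2)\in[\beta/2,2-\beta]$.

Let $\tau_0:=0$, and let $\tau_{k+1}$ be the least $b$ for which $[\tau_k,b)$ is a $J$-window. If there is none, put $\tau_{k+1}:=\infty$ and end the sequence. We prove by induction that, whenever $\tau_k$ is finite,

$$\|y^{\tau_k}\|\le h_{\tau_k}\qquad\text{and}\qquad h_{\tau_k}\ge Cq^k/\delta, \tag{18}$$

and that $h_t>0$ on $[\tau_k,\tau_{k+1})$. This will prove the lemma. Clearly (18) holds for $k=0$.

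Assume (18), and put $a:=\tau_k$, $b:=\tau_{k+1}$ and $H:=h_a$. For $t\in[a,b)$ we have $h_t\le H$, and $\varepsilon_t\le\delta H$ by (15). At a correction with index $j$, (17) therefore gives $\langle e_j,y^t\rangle\ge\mu_t/\alpha_t'-2\delta H$. Since $2/\alpha_t'-1\ge\beta/2$, we obtain

$$\|y^{t+1}\|^2\le\|y^t\|^2-\frac\beta2\mu_t^2+4\delta H\mu_t\qquad\text{for all } t\in[a,b). \tag{19}$$

We first bound $\Lambda_t:=\sum_{r=a}^{t-1}\mu_r$. Let $t\in[a,b)$. By (19), $\|y^t\|^2\le H^2+4\delta H\Lambda_t$, so $\|y^t\|\le H+2\delta\Lambda_t$. By the minimality of $b$, some $\ell\in J$ does not appear during $[a,t)$. Then (16) and (17) give

$$\frac{\Lambda_t}{d-1}=\langle e_\ell,y^t-y^a\rangle\le2H+2\delta\Lambda_t.$$

Since $4d\delta\le1$, it follows successively that $\Lambda_t\le4dH$, that $\|y^t\|\le3H$, and that $\mu_t\le2(3H+2\delta H)\le8H$. Hence, for all $t\in[a,b)$,

$$\Lambda_{t+1}\le8dH,\qquad h_{t+1}\ge(1-8d\delta)H\ge qH>0. \tag{20}$$

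If $b=\infty$, the proof is finished. Otherwise (20) gives the second inequality of (18) for $k+1$.

For the first inequality, use (16) to choose $j\in J$ with $\langle e_j,y^a\rangle\ge\|y^a\|/d$. Let $t$ be the first time in $[a,b)$ with $i(t)=j$. Corrections with other indices only increase $\langle e_j,y\rangle$, and $h_t>0$. So $t$ is a correction, and $\mu_t\ge\beta\|y^a\|/(2d)$. Summing (19) over $[a,b)$ and using (20), we find

$$\|y^b\|^2\le(1-c)\|y^a\|^2+32d\delta H^2\le(1-16d\delta)H^2\le(1-8d\delta)^2H^2\le h_b^2.$$

This completes the induction. ■

Combining this with Section 3 gives our main result.

**Theorem 19** *Let $n,m\ge2$ and $d:=\min\{n,m\}$. Fix a control, perturbations and relaxation parameters as in Algorithm 5. The following statements are equivalent.*

*(a) For all convex functions $g_1,\dots,g_m:R^n\to R$ satisfying Condition 6, every sequence generated by Algorithm 5 converges finitely to a point of $Q$.*

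*(b) The same holds for all affine functions $g_1,\dots,g_m:R^n\to R$ satisfying Condition 6.*

*(c) $W(d,q)$ holds for every $q\in(0,1)$; that is, (2) holds.*

**Proof.** Statement (b) is a special case of (a), and (b) implies (c) by Lemma 18. Assume (c), take any sequence as in (a), and choose constants for it as in Remark 8. Since $d_\kappa\le d$, condition $W(d_\kappa,e^{-\theta})$ holds, and Theorem 16(ii) applies. ■

**Remark 20** If $\min\{n,m\}=1$, the proof that (c) implies (a) is unchanged. In this case (c) is necessary if (a) is required for all admissible relaxation parameters. Indeed, suppose that (15) holds with $J=\{j\}$. Take $g_j(x)=x_1$, the other functions equal to $-1$, $x^0_1=C$ and $\alpha_t\equiv(1-q)/2$. Induction gives $x_1^t\ge Cq^{N_J(t)}>0$ for all $t$.

The next example shows that the number $K=\lfloor4\kappa^2\rfloor$ in Theorem 16 has the right order.

**Example 21** Let $n=m\ge2$ and $\rho:=1/(4(m-1))$. The $m\times m$ matrix with unit diagonal and all other entries equal to $-2\rho$ has smallest eigenvalue $1/2$. It is thus the Gram matrix of a basis $v_1,\dots,v_m$ of unit vectors, and $\|x\|^2\le2\sum_j\langle v_j,x\rangle^2$ for all $x$.

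Put $g_j(x):=\langle v_j,x\rangle$. Define $z$ by $g_j(z)=-1$ for all $j$, and $x^0$ by $g_1(x^0)=1$ and $g_j(x^0)=0$ for $j>1$. Let $\alpha_t\equiv1$ and $j_k:=1+(k\bmod m)$. In phase $k\ge0$, take $\varepsilon_t=\rho^{k+2}$, and let the control make $\rho^{-k}$ cycles through $\mathcal M\setminus\{j_{k+1}\}$, beginning with $j_k$.

Then $\sum_t\varepsilon_t=\infty$. Also $W(m-1,q)$ holds for every $q\in(0,1)$, because each $(m-1)$-element set is used in infinitely many phases and $\rho^{k+3}q^{-\rho^{-k}}\to\infty$. In Remark 8 we may take $T=0$, $\sigma=L=1$ and $\kappa^2=D^2=2m+6$.

We claim that, at the beginning of phase $k$, the iterate satisfies

$$g_{j_k}\ge\rho^k\qquad\text{and}\qquad g_j\ge-\rho^{k+1}\ \text{ for all } j.$$

This holds for $k=0$. A correction with index $j$ sets $g_j$ equal to $-\varepsilon_t$ and raises every other function by $2\rho\mu_t$. The first step of phase $k$ has $\mu_t\ge\rho^k$, so it raises every function other than $g_{j_k}$ to at least $\rho^{k+1}$. For the rest of the phase, all values remain at least $-\rho^{k+2}$, and $g_{j_{k+1}}$ does not decrease. The claim follows by induction.

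No iterate is therefore feasible. So Theorem 16(ii) becomes false if $K$ is replaced by $\lfloor\kappa^2/2\rfloor-4$, which here equals $m-1$.

## 5 Consequences for the choice of a control

The setting of [6] allows any decreasing null sequence of perturbations with a divergent sum. We can now say which controls need no further hypothesis in that setting.

**Corollary 22** *Let $n,m\ge2$, and fix a control and relaxation parameters as in Algorithm 5. Statement (a) of Theorem 19 holds for every positive nonincreasing sequence $\varepsilon_t\to0$ with $\sum_t\varepsilon_t=\infty$ if and only if*

$$\lim_{t\to\infty}\frac{N_J(t)}{\log t}=\infty\qquad\text{for all } J\subseteq\mathcal M\text{ with } |J|=\min\{n,m\}. \tag{21}$$

**Proof.** Under (21), $\sum_tq^{N_J(t)}<\infty$ for every $q\in(0,1)$. A nonsummable sequence cannot then satisfy (15), so (2) holds.

Conversely, suppose that for one of these sets $J$ and some $c>0$ we have $N_J(t)\le c\log t$ for infinitely many $t$. If $N_J$ is bounded, (2) fails for $\varepsilon_t=1/(t+1)$. Otherwise put $q:=e^{-1/c}$ and

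$$\varepsilon_t:=\Big(1+\frac1{t+1}\Big)q^{N_J(t)}.$$

This sequence decreases to zero and violates (2). It satisfies $t\varepsilon_t\ge1$ infinitely often, whereas a summable decreasing sequence has $t\varepsilon_t\to0$. So its sum diverges. In both cases Theorem 19 shows that (a) fails. ■

For a particular choice of perturbations, a weaker requirement is enough.

**Corollary 23** *In the setting of Theorem 19, let $\varepsilon_t=(t+1)^{-\nu}$ with $\nu>0$. Then (a) holds if and only if*

$$\limsup_{t\to\infty}\frac{N_J(t)}{\log t}=\infty\qquad\text{for all } J\subseteq\mathcal M\text{ with } |J|=\min\{n,m\}.$$

**Proof.** Taking logarithms shows that (15) holds for some $C$ and $q$ exactly when $N_J(t)=O(\log t)$. ■

These corollaries settle the three examples of Section 2, for $n,m\ge2$.

(1) For every control with subexponential windows (Example 2), the conclusion of [6, Theorem 20] holds with its Condition 19 omitted. This includes linearly increasing windows, for which that condition cannot hold, by Lemma 17.

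(2) Quasi-cyclicity does not guarantee finite convergence. With $\varepsilon_t=1/(t+1)$, the control of Example 3 fails on a linear system that has a Slater point.

(3) Let $m>n$, and use the $n$-subfamily control of Example 4 with $\varepsilon_t=1/(t+1)$. By (4), the method converges finitely on every CFP in $R^n$ with $m$ constraints and a Slater point, however fast the full windows grow. With the same control and parameters, it fails on a linear system in $R^{n+1}$ that has a Slater point. An exact criterion must therefore depend on the dimension.

Finally, controls such as those of [8] are chosen adaptively, in response to the iterates. Theorem 16 concerns a single run, so it applies to the index sequence that such a rule actually produces. The necessity statements concern only controls fixed in advance.
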